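\documentclass[11pt]{llncs}
\usepackage{microtype}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\best}{\mathtt{best}_{\cR}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{A Simple Streaming PTAS for Binary $\ell_0$-Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Bhattacharya, Goyal, Jaiswal and Kumar showed that constrained binary $k$-means and binary $\ell_0$-low rank approximation have polylog-space streaming approximation schemes with three and four passes respectively.
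We give a short, self-contained proof of this result.
Our algorithm subsamples the stream uniformly and keeps a greedy net of each subsample.
Its analysis uses only the variance of a sample mean, the triangle inequality and Markov's inequality.
It also saves a factor of $k$ in the exponent and, when the length of the stream is known, one pass.
\end{abstract}

\section{Introduction}

Binary low rank approximation asks for a product of two thin binary matrices that differs from a given matrix in few entries.
The following formulation, due to Ban \etal~\cite{ban}, covers both $\mathbb{F}_2$ and the Boolean semiring.

\begin{quote}
\underline{\it Generalised binary $\ell_0$-rank-$r$}:
The input is a matrix $\A \in \{0,1\}^{n \times d}$, an integer $r$ and a function $\langle \cdot,\cdot \rangle : \{0,1\}^r \times \{0,1\}^r \to \{0,1\}$.
Choose $\bU \in \{0,1\}^{n \times r}$ and $\bV \in \{0,1\}^{r \times d}$ to minimise the number $\norm{\A - \bU\bV}_0$ of wrong entries, where rows are multiplied with columns using $\langle \cdot,\cdot \rangle$.
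\end{quote}

This is a special case of a clustering problem of Fomin \etal~\cite{fomin}.
Let $\ham(x,y) = \norm{x-y}_2^2$ be the Hamming distance on $\{0,1\}^d$.
A {\em center set} is a $k$-tuple $C = (c_1,\dots,c_k)$ of points of $\{0,1\}^d$, and $\ham(x,C) = \min_j \ham(x,c_j)$.
Given non-empty relations $\cR = (R_1,\dots,R_d)$ with $R_i \subseteq \{0,1\}^k$, we say that $C$ {\em satisfies} $\cR$ if $(c_1[i],\dots,c_k[i]) \in R_i$ for each coordinate $i$.

\begin{quote}
\underline{\it Constrained binary $k$-means}:
The input is a multiset $X$ of $n \geq 2$ points of $\{0,1\}^d$, an integer $k$ and relations $\cR$.
Among the center sets $C$ satisfying $\cR$, minimise $\Phi(C,X) = \sum_{x \in X} \ham(x,C)$.
The minimum is denoted by $\OPT$.
\end{quote}

Bhattacharya \etal~\cite{bgjk} gave a 3-pass $(1+\veps)$-approximation for the clustering problem, with space and per-item time $d \cdot (\log n)^k \cdot 2^{\tilde O(k^2/\veps^2)}$.
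From it they deduced a 4-pass algorithm for the matrix problem.
Their proof imports a streaming constant factor approximation~\cite{brav} and the sampling theorem of~\cite{fomin,ban}.
It then divides the clusters into cheap and expensive ones and the points into near and far ones, builds proxy clusters, and converts $D^2$-samples into uniform samples from the proxy clusters.
We prove their result without these steps and without either imported theorem.
Two observations take their place.

\paragraph{Good centers from noisy samples}
Take multisets $S_1,\dots,S_k \subseteq \{0,1\}^d$ of size $\tau$ and weights $w_1,\dots,w_k \geq 0$.
Following~\cite{fomin,ban,bgjk}, let $\best(S_1,\dots,S_k,w_1,\dots,w_k)$ be a center set $(z_1,\dots,z_k)$ satisfying $\cR$ that minimises
\begin{equation}\label{eqn:best}
\sum_{j=1}^k w_j \sum_{y \in S_j} \ham(y,z_j).
\end{equation}
This sum splits over the coordinates, so scanning each $R_i$ finds a minimiser in total time $O(kd(\tau + 2^k))$.
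The sampling theorem says that the minimiser is nearly optimal when $S_j$ is a uniform sample from the $j$th optimal cluster and $w_j$ is close to the size $n_j$ of that cluster.
Our first observation is that $\best$ returns the feasible center set {\em nearest to the centroids of the $S_j$} in a weighted Euclidean norm.
Near-optimality then follows from the triangle inequality.
The same inequality lets us move every sample by Hamming distance about $\veps^2 \OPT/(k n_j)$.

\paragraph{Noisy samples from nets}
Keep each point of the stream with probability about $1/n_j$, so that some point of the $j$th cluster survives.
The survivors may be too many to store.
However, only $O(k n_j/\veps^2)$ points of $X$ are farther from the optimal centers than the distance by which we may move a sample, and few of these survive.
So the survivors are covered by a few small balls, and it suffices to store a small {\em net} of them.
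We maintain the net by the doubling rule of Charikar \etal~\cite{ccfm}, which does not need to know the radius of the balls.
A net is a set $N$, initially empty, with its own scale $s$, initially $1/2$.
Here is the whole algorithm.

\begin{framed}
\noindent
{\tt Feed}$(N,x)$\\
\hspace*{0.15in} (a) If no point of $N$ is within distance $s$ of $x$, add $x$ to $N$.\\
\hspace*{0.15in} (b) While $|N| > K$: double $s$, then replace $N$ by a maximal subset\\
\hspace*{0.42in} whose pairwise distances exceed $s$.

\medskip\noindent
{\tt NetCenters}$(X,k,\cR,\veps)$\\
\hspace*{0.15in} {\bf Constants}: $\delta = \veps/24$; \ $\tau = \lceil 8/\delta^2 \rceil$; \ $L = 24k\tau$; \ $K = L^3$\\
\hspace*{0.15in} {\bf Weights}: $W = \{0\} \cup \{(1+\frac{\veps}{2})^i : 0 \leq i \leq \lceil \log_{1+\veps/2} n \rceil\}$\\
\hspace*{0.15in} (1) Create a net $N_{w,t}$ for each $w \in W$ and $t \in \{1,\dots,\tau\}$.\\
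\hspace*{0.15in} (2) For each $x \in X$ and each $t$, draw $u_t(x)$ uniformly from $[0,1]$,\\
\hspace*{0.42in} and call {\tt Feed}$(N_{w,t},x)$ for every $w \in W$ with $w \cdot u_t(x) \leq L$.\\
\hspace*{0.15in} (3) For all $w_1,\dots,w_k \in W$ and all choices of points $y_{j,t} \in N_{w_j,t}$,\\
\hspace*{0.42in} list $\best(S_1,\dots,S_k,w_1,\dots,w_k)$, where $S_j = \{y_{j,1},\dots,y_{j,\tau}\}$.\\
\hspace*{0.15in} (4) Return a listed center set $D$ with the smallest $\Phi(D,X)$.
\end{framed}

\noindent
All draws are independent.
The list is never empty, since the nets $N_{0,t}$ are fed every point.
Section~\ref{sec:analysis} proves the following guarantee.

\begin{theorem}\label{thm:alg}
For $0 < \veps \leq 1/2$, the output $D$ of {\tt NetCenters} satisfies $\cR$, and
\[
\pr[\Phi(D,X) \leq (1+\veps) \cdot \OPT] \geq \frac{3}{4}.
\]
\end{theorem}

Let us count the resources.\footnote{Space is measured in words. Arithmetic operations and random draws have unit cost.}
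Step (2) is one pass over the data.
It maintains $\tau|W|$ nets of at most $K+1$ points each, where $|W| = O(\veps^{-1}\log n)$.
A call to {\tt Feed} takes time $O(K^2 d)$: we tabulate the distances once, and each of the $O(\log 2d)$ doublings then takes time $O(K^2)$.
Step (3) does not read the data, and lists at most
\[
|W|^k \cdot K^{k\tau} \leq (\log n)^k \cdot (k/\veps)^{O(k/\veps^2)}
\]
center sets.
Step (4) is a second pass, which spends $O(kd)$ space and per-item time on each of them.
This gives the next theorem, even if all of step (3) is charged to one item.

\begin{theorem}[Main result for constrained binary $k$-means]\label{thm:means}
For $0 < \veps \leq 1/2$, a $(1+\veps)$-approximate solution to constrained binary $k$-means can be found with probability at least $3/4$ in three passes, or in two if $n$ is known.
The algorithm uses space and per-item time $d \cdot (\log n)^k \cdot 2^{\tilde O(k/\veps^2)}$.
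\end{theorem}

\noindent
The extra pass only counts the points.
For the matrix problem we use the reduction of~\cite{fomin,ban}, which goes as follows.
Let $k = 2^r$, let $\lambda_1,\dots,\lambda_k$ enumerate $\{0,1\}^r$, and let $X$ consist of the rows of $\A$.
For every $i$ put
\[
R_i = \{(\langle \lambda_1,v \rangle,\dots,\langle \lambda_k,v \rangle) : v \in \{0,1\}^r\}.
\]
The center sets satisfying $\cR$ are exactly those of the form $C = (\lambda_1\bV,\dots,\lambda_k\bV)$.
Given $C$, we recover such a $\bV$ by trying all $v$ for each column.
For this $\bV$, an optimal $\bU$ assigns to each row $x$ of $\A$ the vector $\lambda_j$ for which $\lambda_j\bV$ is nearest to $x$, and then $\norm{\A - \bU\bV}_0 = \Phi(C,X)$.
So the two optima are equal, and one further pass writes out $\bU$ row by row.

\begin{theorem}[Main result for generalised binary $\ell_0$-rank-$r$]\label{thm:rank}
For $0 < \veps \leq 1/2$, a $(1+\veps)$-approximate solution to generalised binary $\ell_0$-rank-$r$ can be output with probability at least $3/4$ in four passes over the rows, or in three if $n$ is known.
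The algorithm uses space and per-item time $d \cdot (\log n)^{2^r} \cdot 2^{\tilde O(2^r/\veps^2)}$.
\end{theorem}

Theorems~\ref{thm:means} and~\ref{thm:rank} imply Theorems 4 and 5 of~\cite{bgjk}.
Theorem 3 of~\cite{bgjk} is the analogue of our Theorem~\ref{thm:alg} for their algorithm {\tt GoodCenters}.
We do not need it, but it has an equally short proof, which we give in Section~\ref{sec:good}.

\subsection{Related work}

The first approximation schemes for the two problems are due to Fomin \etal~\cite{fomin} and Ban \etal~\cite{ban}.
The routine $\best$ and the guessing of cluster sizes come from these papers.
Letting a nearby point stand in for a sample is an idea of~\cite{bjk,bgjk} (see also~\cite{bgjk20}), where the stand-ins are centers computed earlier.

The use of the variance of a sample centroid in clustering goes back to Inaba \etal~\cite{inaba}.
The closest precedent for our Lemma~\ref{lem:noisy} is the work of Carmel and Krauthgamer~\cite{ck}.
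They show for $k=1$ that the error of the sample centroid alone controls the solution under any constraint on the center, and they treat Hamming distance as a squared Euclidean distance.
We apply this idea to all $k$ centers at once, with inexact weights and samples.
Lemma~\ref{lem:net} is due to Charikar \etal~\cite{ccfm}, and we include its proof.
Pairing a sampling rate with a distance scale is familiar from Meyerson's online facility location algorithm~\cite{meyerson} and from the grid-based coresets of Frahling and Sohler~\cite{fs}.

Coresets give another route to streaming algorithms.
Velingker \etal~\cite{vvwz} use them for binary matrix factorisation in two passes, and El Ghazi \etal~\cite{eehs} for unconstrained Hamming clustering in one pass.
The coresets of~\cite{eehs} preserve the cost of every center set, so they can also be used under constraints.
That route needs fewer passes than ours, but it rests on a streaming coreset construction and on the dimension-independent coreset theorem of Huang and Vishnoi~\cite{hv}.
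Our contribution is an elementary proof, and we claim no record for passes or space.

\section{Analysis of PTAS (Proof of Theorem~\ref{thm:alg})}\label{sec:analysis}

Fix an optimal center set $C = (c_1,\dots,c_k)$ satisfying $\cR$.
Assign each point to a nearest center to get clusters $X_1,\dots,X_k$, and let $n_j = |X_j|$.
Fix weights $w_j \in W$ with $n_j \leq w_j \leq (1+\frac{\veps}{2})\, n_j$.
An empty cluster has $w_j = 0$, so its $S_j$ has no effect on (\ref{eqn:best}) and may be chosen arbitrarily.
From now on $j$ ranges over the non-empty clusters.
The distance by which we may move a sample from $X_j$ is
\[
\rho_j = \frac{\delta^2 \cdot \OPT}{k\, n_j}.
\]

\begin{lemma}\label{lem:noisy}
Let $\tau \geq 8/\delta^2$, and for each $j$ let $x_{j,1},\dots,x_{j,\tau}$ be independent uniform samples from $X_j$.
With probability at least $7/8$, the following holds for all multisets $S_j = \{y_{j,1},\dots,y_{j,\tau}\}$ with $\ham(x_{j,t},y_{j,t}) \leq \rho_j$ for all $j,t$:
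the center set $D = \best(S_1,\dots,S_k,w_1,\dots,w_k)$ has $\Phi(D,X) \leq (1+\veps) \cdot \OPT$.
\end{lemma}

\begin{proof}
For a tuple $Z = (z_j)$ of vectors in $\R^d$, define two Euclidean norms by
\[
\norm{Z}^2 = \sum_j n_j \norm{z_j}_2^2 \qquad \text{and} \qquad \norm{Z}_w^2 = \sum_j w_j \norm{z_j}_2^2 .
\]
Then $\norm{Z} \leq \norm{Z}_w \leq \beta\norm{Z}$, where $\beta^2 = 1 + \veps/2$.
Let $\mu_j$, $\hat\mu_j$ and $\nu_j$ be the centroids of $X_j$, of $\{x_{j,1},\dots,x_{j,\tau}\}$ and of $S_j$, and let $\Delta = \sum_j \sum_{x \in X_j} \norm{x - \mu_j}_2^2$.
Expanding the squares around the centroids gives, for every center set $Z$,
\begin{equation}\label{eqn:centroid}
\sum_j \sum_{x \in X_j} \ham(x,z_j) = \Delta + \norm{Z - \mu}^2 .
\end{equation}
In particular $\OPT = \Delta + \norm{C - \mu}^2$.
The same expansion shows that (\ref{eqn:best}) equals $\tau\norm{Z - \nu}_w^2$ plus a term independent of $Z$.
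Since $C$ satisfies $\cR$, we get $\norm{D - \nu}_w \leq \norm{C - \nu}_w$.
With $e = \norm{\nu - \mu}$, the triangle inequality now gives
\[
\norm{D - \mu} \leq \norm{D - \nu} + e \leq \beta\norm{C - \nu} + e \leq \beta\,(\norm{C - \mu} + 2e).
\]
Hence, by (\ref{eqn:centroid}) and $\norm{C - \mu} \leq \sqrt{\OPT}$,
\begin{equation}\label{eqn:cost}
\Phi(D,X) \leq \Delta + \beta^2 (\norm{C - \mu} + 2e)^2 \leq \beta^2 \big(\sqrt{\OPT} + 2e\big)^2 .
\end{equation}

It remains to bound $e$.
Averaging $\tau$ independent samples divides the variance by $\tau$, so $\E\norm{\hat\mu - \mu}^2 = \Delta/\tau \leq \delta^2 \OPT/8$.
By Markov's inequality, $\norm{\hat\mu - \mu}^2 \leq \delta^2 \OPT$ with probability at least $7/8$.
This event does not involve the $S_j$.
Next, $\nu_j - \hat\mu_j$ is an average of vectors of length at most $\sqrt{\rho_j}$, so $\norm{\nu - \hat\mu}^2 \leq \sum_j n_j\rho_j \leq \delta^2 \OPT$.
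On the event above we thus have $e \leq 2\delta\sqrt{\OPT}$, and (\ref{eqn:cost}) is at most $(1+\frac{\veps}{2})(1+\frac{\veps}{6})^2 \cdot \OPT \leq (1+\veps) \cdot \OPT$.
\qed
\end{proof}

The next lemma says that a net is nearly as accurate as any cover by $K$ balls.

\begin{lemma}[Charikar \etal~\cite{ccfm}]\label{lem:net}
If the points fed to a net $N$ can be covered by $K$ Hamming balls of radius $\rho \geq 0$, then each of them ends up within distance $8\rho$ of $N$.
\end{lemma}

\begin{proof}
The points of $N$ are always more than $s$ apart.
Also, every point fed so far is within $2s$ of $N$.
Indeed, this holds when the point is fed, and when the scale goes from $s$ to $2s$, maximality ensures that its distance to $N$ grows by at most $2s$.

If the scale is never doubled, then $N$ contains every distinct point fed to it.
Otherwise, let $s$ be the final scale.
Just before the last doubling, $N$ had $K+1$ points that were more than $s/2$ apart.
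Two of them lie in a common ball, so $s/2 < 2\rho$, that is, $2s < 8\rho$.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:alg}.}
Let $x_{j,t}$ be the point of $X_j$ with the smallest value of $u_t$.
For each $j$, the points $x_{j,1},\dots,x_{j,\tau}$ are independent and uniform in $X_j$.
We claim that for each pair $j,t$,
\begin{equation}\label{eqn:catch}
\pr[\,N_{w_j,t} \text{ has no point within distance } \rho_j \text{ of } x_{j,t}\,] \leq 3/L .
\end{equation}
Let $Y = \{x \in X : w_j \cdot u_t(x) \leq L\}$ consist of the points fed to this net, and let $F = \{x \in X : \ham(x,C) > \rho_j/8\}$.
The distances $\ham(x,C)$ sum to $\OPT$, so $|F| \leq 8kn_j/\delta^2 \leq k\tau n_j$.
(If $\OPT = 0$, then $F$ is empty.)
We apply Markov's inequality twice.
\begin{itemize}
\item Since $\E[w_j \cdot u_t(x_{j,t})] = w_j/(n_j+1) \leq 2$, we have $x_{j,t} \in Y$ except with probability at most $2/L$.
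\item Since $\E|F \cap Y| \leq |F| \cdot L/w_j \leq k\tau L$, we have $|F \cap Y| \leq k\tau L^2$ except with probability at most $1/L$.
\end{itemize}
Suppose that both events hold.
The balls of radius $\rho_j/8$ around the points of $C$ and of $F \cap Y$ cover $Y$, and there are at most $k + k\tau L^2 \leq K$ of them.
By Lemma~\ref{lem:net}, some $y_{j,t} \in N_{w_j,t}$ is within distance $\rho_j$ of $x_{j,t}$.
This proves (\ref{eqn:catch}).

By the union bound, all the points $y_{j,t}$ exist except with probability at most $3k\tau/L = 1/8$.
Step (3) tries these points together with the weights $w_1,\dots,w_k$.
So by Lemma~\ref{lem:noisy}, with probability at least $1 - \frac18 - \frac18$ the list contains a center set of cost at most $(1+\veps) \cdot \OPT$.
\qed

\subsection{The algorithm {\tt GoodCenters}}\label{sec:good}

The proofs of Theorems~\ref{thm:alg}--\ref{thm:rank} are now complete.
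For completeness, we show that Lemma~\ref{lem:noisy} also handles the original algorithm of~\cite{bgjk}.

That algorithm is given an $\alpha$-approximate solution $B$ of the unconstrained problem, so $\Phi(B,X) \leq \alpha \cdot \OPT$.
In one round, it draws $\eta k$ independent points of $X$ from the distribution $p(x) = \ham(x,B)/\Phi(B,X)$.
It forms a multiset $M$ from these and $\tau k$ copies of each center in $B$.
It then runs $\best$ on all disjoint $S_1,\dots,S_k \subseteq M$ of size $\tau$ and all weights in $W$, and keeps the cheapest result.\footnote{The weights in~\cite{bgjk} start at $1$, and the analysis there implicitly takes the optimal clusters to be non-empty. We use the weight $0$ only for empty clusters.}

\begin{theorem}[Theorem 3 of~\cite{bgjk}]\label{thm:good}
Let $0 < \veps \leq 1/2$, $\tau \geq 8/\delta^2$ and $\eta \geq 8\alpha k\tau/\delta^2$.
Then already one round of {\tt GoodCenters} finds a $(1+\veps)$-approximate solution with probability at least $3/4$.
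\end{theorem}

\begin{proof}
If $\Phi(B,X) = 0$, the copies of $B$ contain all possible samples, and Lemma~\ref{lem:noisy} applies without any draws.
Otherwise let $\gamma = \delta^2/(\alpha k)$ and $F_j = \{x \in X_j : \ham(x,B) > \rho_j\}$.
Every $x \in F_j$ has $p(x) \geq \gamma/n_j$.
So, for any $j$, a draw from $p$ can be generated as follows.
With probability $\gamma$, {\em mark} a uniform point of $X_j$.
If a point of $F_j$ is marked, output it.
In all other cases, sample in proportion to the remaining mass $p - \frac{\gamma}{n_j}\mathbf{1}_{F_j} \geq 0$.

For each pair $j,t$ in turn, generate draws in this way until a point is marked, and call that point $x_{j,t}$.
Afterwards continue with ordinary draws.
Each draw has law $p$ given the past, so the first $\eta k$ of them can serve as the draws of the algorithm.
The points $x_{j,t}$ are independent and uniform in their clusters.
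Marking them all takes at most $k\tau/\gamma \leq \eta k/8$ draws in expectation, hence at most $\eta k$ with probability at least $7/8$.
In that case let $y_{j,t}$ be the draw that output $x_{j,t}$ if $x_{j,t} \in F_j$, and an unused copy of the center of $B$ nearest to $x_{j,t}$ otherwise.
Empty clusters also receive unused copies.
The resulting $S_j$ are disjoint in $M$ and $\ham(x_{j,t},y_{j,t}) \leq \rho_j$, so Lemma~\ref{lem:noisy} and a union bound finish the proof.
\qed
\end{proof}

The choices $\tau = \Theta(\frac{k}{\veps^2}\log\frac{k}{\veps})$ and $\eta = \Theta(\frac{\tau\alpha k}{\veps^2})$ of~\cite{bgjk} meet these conditions for suitable constants.
Each of the $O(1/\veps)$ rounds used there evaluates at most $|M|^{k\tau}|W|^k$ center sets.
For constant $\alpha$, this gives the running time $nd \cdot (\log n)^k \cdot 2^{\tilde O(k^2/\veps^2)}$ stated in~\cite{bgjk}.

\section{Conclusion and open problems}

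We derived the streaming approximation schemes of~\cite{bgjk} from two elementary facts.
The feasible center set nearest to approximate cluster centroids is nearly optimal, and small nets of uniform subsamples contain enough information to approximate these centroids.
The factor $(\log n)^k$ comes from guessing the cluster sizes, and the last pass of {\tt NetCenters} serves only to compare the candidates.
Coreset theorems can avoid both, which suggests the following question.
\begin{quote}
{\it Is there an equally elementary single-pass PTAS for constrained binary $k$-means that stores only $\mathrm{poly}(k/\veps) \cdot \log n$ points?}
\end{quote}

\end{document}
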